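# Stable Rank at the Edge of Stability: A Two-Fifths Law for Gradient Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable rank of the Gradient Trajectory matrix (GT matrix) has been proposed as a replacement for the parameter dimension in data selection. Its existing analysis uses a quadratic model or a small learning rate. Full-batch training of neural networks, however, usually runs at the edge of stability, where the learning rate times the largest curvature is about 2. We determine the worst-case stable rank of $T$ gradient descent steps in this regime, up to absolute constants. For convex $L$-smooth objectives and learning rate $2/L$, it is $\Theta(T^{2/5})$, although it is $O(\log T)$ on every quadratic. More generally, if the learning rate times the Hessian has spectrum in $[-\rho,2+\gamma]$ with $\rho,\gamma\in[0,1]$, it is
$$\Theta\big(\gamma T+\rho^{2/3}T+T^{2/5}(1+\rho T)^{2/5}(1+\gamma T)^{1/5}\big).$$
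We also give matching bounds below the edge, for all $\gamma\in[-1,0)$. The upper bounds hold in every dimension, and the lower bounds come from explicit trajectories.

## 1 Introduction

**Low-dimensional training** is a common justification for saving computation. Gradients of neural networks often concentrate in a small subspace (Gur-Ari et al., 2018). The paper *Bridging Between Stable Rank and Data Selection* (hereafter [SRS]) turns this kind of observation into a sampling rule. It stacks $T$ consecutive gradients into a matrix $D_T$ and takes a subset of size proportional to the stable rank $\mathrm{sr}(D_T)$. Its bound on $\mathrm{sr}(D_T)$ comes from a linear recursion $g_{t+1}=(I-\eta H)g_t$ with a fixed symmetric $H$, together with a correction for small learning rates $\eta$.

The linear recursion is well understood. Its Gram matrix $\langle g_s,g_t\rangle$ depends only on $s+t$, so it is a positive semidefinite Hankel matrix. The $k$-th eigenvalue of such a matrix is at most $Ce^{-ck/\log T}$ times the first (Beckermann & Townsend, 2017). Hence $\mathrm{sr}(D_T)=O(\log T)$ on every quadratic, at every learning rate.

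Neural networks behave differently. Under full-batch gradient descent, the largest Hessian eigenvalue typically rises to about $2/\eta$ and stays there while the iterates oscillate (Cohen et al., 2021). Neither a fixed quadratic nor a small learning rate describes this regime.

### 1.1 The Challenges and Our Contributions

We study the following question:

*How many directions can the gradient trajectory occupy when gradient descent runs at the edge of stability?*

There are two challenges. **First**, the usual tools give no upper bound. At $\eta=2/L$, neither the loss nor the gradient norm has to decrease strictly. The update is nonexpansive for convex objectives, but this is not enough: the steps of a coordinate shift have stable rank at least $T/2$. **Second**, a lower bound needs an oscillation whose axis keeps turning, while a gradient field has no circulation.

For the first challenge, we show that the Gram matrix is approximately Hankel for every smooth objective, with an error that telescopes along the trajectory. This limits how fast the axis can turn. For the second, we pair a rotating oscillation with a slow drift in orthogonal coordinates. The drift keeps the path from closing up, so that the pair is a true gradient trajectory.

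The two arguments match for all the parameters we consider. Table 1 gives the convex case. The logarithmic term already occurs for quadratics. To our knowledge, none of the power laws was known.

**Table 1:** Worst-case stable rank for convex $L$-smooth objectives, up to absolute constants.

| Range of $\gamma=\eta L-2$ | Stable rank |
|---|---|
| $-1\le\gamma\le-1/T$ | $\log(2T)+\lvert\gamma\rvert^{-2/5}$ |
| $-1/T\le\gamma\le1/T$ | $T^{2/5}$ |
| $1/T\le\gamma\le T^{-1/2}$ | $\gamma^{1/5}T^{3/5}$ |
| $T^{-1/2}\le\gamma\le1$ | $\gamma T$ |

## 2 Preliminaries

Gradient descent on a differentiable $F:\mathbb R^d\to\mathbb R$ is $\theta_{t+1}=\theta_t-\eta g_t$, where $g_t=\nabla F(\theta_t)$. Stable rank is scale invariant, so we replace $F$ by $\eta F$ and take $\eta=1$ throughout. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

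**Assumption 1** (Curvature). *For some $\rho\in[0,1]$ and $\gamma\in[-1,1]$, all $x,y$ satisfy*
$$-\tfrac{\rho}{2}\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac{2+\gamma}{2}\|y-x\|^2. \tag{1}$$

For a twice differentiable objective in the original units, this says $-\rho I\preceq\eta\nabla^2F\preceq(2+\gamma)I$.

**Definition 1** (Worst-Case Stable Rank). *The GT matrix is $D_T=[g_0,\dots,g_{T-1}]^\top$. Its stable rank (Rudelson & Vershynin, 2007) is $\mathrm{sr}(D_T)=\|D_T\|_F^2/\|D_T\|_2^2$. Let $R_T(\rho,\gamma)$ be its supremum over all dimensions, all $F$ satisfying Assumption 1, and all $\theta_0$ with $g_0\ne0$.*

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(\theta_t,p_t,f_t)$ are the points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if and only if
$$f_t\ge f_s+\langle p_s,\theta_t-\theta_s\rangle+\tfrac1{2\Lambda}\|p_t-p_s\|^2\quad\text{for all }s,t. \tag{2}$$

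**Lemma 1** (Realizable trajectories). *Let $\theta_{t+1}=\theta_t-g_t$ for $0\le t<T$. Put $p_t=g_t+\rho\theta_t$ and $q_t=(2+\gamma)\theta_t-g_t$. Some $F$ satisfying Assumption 1 has $\nabla F(\theta_t)=g_t$ for all $t<T$ if and only if there are numbers $h_t$ with*
$$B(s,t):=h_t-h_s-\langle p_s,q_t-q_s\rangle\ge0\quad\text{for all }0\le s,t<T. \tag{3}$$

*Proof.* Put $\Lambda=2+\gamma+\rho$. Assumption 1 says that $F+\frac\rho2\|\cdot\|^2$ is convex with $\Lambda$-Lipschitz gradient. Since $\Lambda\theta_t=p_t+q_t$, the substitution $h_t=\Lambda f_t-\frac12\|p_t\|^2$ turns (2) into (3). ∎

**Remark 1.** *The slack $B$ is additive over orthogonal blocks of coordinates. A block may therefore violate (3) if another block has enough slack to compensate.*

## 3 Method

Our main construction has two blocks. The *fast block* nearly changes sign at each step and rotates slowly in $k$ planes. It supplies the stable rank. The *slow block* moves monotonically in each coordinate. It supplies the slack, and its largest singular value is of the same order as that of the fast block. We identify $\mathbb C$ with $\mathbb R^2$ through $\langle a,b\rangle=\mathrm{Re}(\bar ab)$.

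---

**Algorithm 1** Rotating Trajectory with Drift

**Input:** $\rho,\gamma$, and integers $5\le N\le T$ and $k\ge1$ with $\alpha:=2\pi k/N\le1$.

1. Set $\delta=1/N$, $\bar\rho=\rho+\delta$ and $\bar\gamma=\max\{\gamma,0\}+\delta$.
2. Slow block: for $0\le i<T$, set $g_t^{(i)}=\bar\rho\sqrt N\,e^{-\delta t-\bar\rho|t-i|/4}$ and $\theta_t^{(i)}=-\sum_{u<t}g_u^{(i)}$.
3. Fast block: for $1\le j\le k$, set $\alpha_j=2\pi j/N$, $z_j=-e^{-\delta+\mathrm i\alpha_j}$, $g_t^{[j]}=z_j^t$ and $\theta_t^{[j]}=z_j^t/(1-z_j)$.

**Output:** the sequence $(\theta_t,g_t)$ in $\mathbb R^T\oplus\mathbb C^k$.

---

Both blocks satisfy $\theta_{t+1}=\theta_t-g_t$. The analysis determines how large $k$ can be while (3) holds.

## 4 Theoretical Analysis

Define
$$\Phi_T(\rho,\gamma)=\gamma T+\rho^{2/3}T+T^{2/5}(1+\rho T)^{2/5}(1+\gamma T)^{1/5}.$$

### 4.1 At and Above the Edge

**Theorem 1.** *For all $T\ge1$ and $\rho,\gamma\in[0,1]$, we have $R_T(\rho,\gamma)\asymp\Phi_T(\rho,\gamma)$. In particular, $R_T(0,0)\asymp T^{2/5}$.*

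We sketch the case $\rho=\gamma=0$. The complete proof is in Sections B.1 and B.2. Normalize $\|D_T\|_2=1$, and let $E$ be the average of $\|g_t\|^2$, so that the stable rank is $ET$.

*The drift is small.* Convexity bounds the average of $\|g_t+g_{t+1}\|^2$ by $O(1/T)$, away from the ends of the run.

*The axis turns slowly.* The approximate Hankel structure then bounds the average of $\|g_t-g_{t+2r}\|^2$ by $O(rE/T+r^3/T^2)$.

*The axis must turn.* Since $\|D_T\|_2=1$, the gradient loses its correlation with $g_t$ within $O(1/E)$ steps. Splitting this time into jumps of length $2r$ gives $E^3\lesssim E/(rT)+r/T^2$. Optimizing $r$ yields $E\lesssim T^{-3/5}$.

*The bound is attained.* At a short odd lag $n$, the rotation in Algorithm 1 costs slack of order $k^3n/T^2$. The decay of the fast block supplies $k/T$, and the drift supplies $n^2/T$. These cover the cost for all such $n$ when $k\lesssim T^{2/5}$.

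**Instability and nonconvexity reinforce each other.** Over a long run, the worst-case stable rank per step is of order $\gamma+\rho^{2/3}+\rho^{2/5}\gamma^{1/5}$. Excess sharpness $\varepsilon$ alone gives the rate $\varepsilon$, and negative curvature $\varepsilon$ alone gives $\varepsilon^{2/3}$. Together they give $\varepsilon^{3/5}$.

### 4.2 Below the Edge

**Theorem 2.** *Let $T\ge1$, $\rho\in[0,1]$, $\beta\in(0,1]$ and $\tau=\min\{T,\lceil1/\beta\rceil\}$. Then*
$$R_T(\rho,-\beta)\asymp\log(2T)+\Phi_\tau(\rho,0)+T\Big(\rho+\min\Big\{\rho^{2/3},\frac{\rho^2}{\beta}\Big\}\Big).$$

Thus the critical behavior lasts for about $1/\beta$ steps. The exponent $2/5$ also appears at learning rates for which convex gradient descent converges. The proof is in Section B.3.

**Sample size and stable rank.** Suppose every per-sample loss $f_i$ satisfies Assumption 1. Then so does $\frac1n\sum_i\mu_if_i$ for any nonnegative weights with sum $n$, including the weights of SRS-Sampling. Our upper bounds therefore hold for the trajectory trained on the selected subset, and they are available before the subset is drawn. Our lower bounds show that the stable rank of a quadratic model can underestimate the true one by a factor of order $T^{2/5}/\log T$, even for a convex objective.

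**Remark 2.** *The results concern exact gradients and a constant learning rate. They apply to the whole gradient, or to one layer when the others are frozen. They are worst-case statements about stable rank. We do not claim that trained networks attain them, or that every selection method needs this many samples.*

## 5 Conclusion

We determined the worst-case stable rank of the GT matrix below, at and above the edge of stability. Convex trajectories at the edge still occupy a vanishing fraction of the $T$ available directions, but polynomially more than any quadratic model predicts. The corresponding laws for momentum and for minibatch noise remain open.

## A Other Related Works

**Dimension of training trajectories.** Mao et al. (2025) prove spectral decay for trajectories of linear models at learning rates below $1/L$, using displacement structure. Tuci et al. (2026) study the dimension of a random attractor at the edge of stability, which is a different quantity from the stable rank of a finite run.

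**Oscillations at the edge.** Cohen et al. (2025) model the covariance of the oscillations. Marion (2026) models their axis as a slowly rotating vector. Litman (2026) analyzes period-two orbits and relates the loss change to the two-step displacement, which also drives our Lemma 3. Lemma 4 below bounds the rotation using only Assumption 1.

**Worst-case constructions.** Analyzing a method through pairwise inequalities is the performance estimation approach of Drori & Teboulle (2014) and Taylor et al. (2017). Additivity over orthogonal blocks is standard there. Rotating trajectories appear in lower bounds for momentum methods (Goujaud et al., 2023; Pokutta & Stellato, 2026). Algorithm 1 builds on these ideas.

## B Proofs

Write $a_t=\|g_t\|^2$, $b_t=g_t+g_{t+1}$, $K(s,t)=\langle g_s,g_t\rangle$ and $\mathcal E=\sum_{t<T}a_t$. Assumption 1 is invariant under $F\mapsto\lambda^{-2}F(\lambda\,\cdot)$, so in upper bounds we may normalize $\|D_T\|_2=1$. Then $\mathcal E=\mathrm{sr}(D_T)$. Whenever $\|D_T\|_2\le1$,
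$$\Big\|\sum_{t\in I}g_t\Big\|^2\le|I|\quad\text{for all }I\subseteq\{0,\dots,T-1\}. \tag{4}$$
Moreover, any $\ell$ consecutive rows form a GT matrix of norm at most 1, so their squared norms sum to at most $R_\ell(\rho,\gamma)$.

### B.1 Upper Bound in Theorem 1

For a realizable trajectory, put
$$S(s,t)=B(s,t)+B(t,s)=\langle p_s-p_t,q_s-q_t\rangle\ge0,\qquad\Delta(s,t)=\|\theta_s-\theta_t\|^2.$$

**Lemma 2** (Approximate Hankel structure). *For $s,t\le T-2$,*
$$(2+\gamma+\rho)\,|K(s,t+1)-K(s+1,t)|\le\sum_{i,j\in\{0,1\}}S(s+i,t+j). \tag{5}$$
*For $s\le t<T$, put $G=g_s-g_t$, $Y=\sum_{u=s}^{t-1}b_u$ and $\kappa=1+(\rho+\gamma+\rho\gamma)/2$. Then $\theta_s-\theta_t=(Y+G)/2$ and*
$$S(s,t)=\kappa\big(\Delta(s,t)-\Delta(s+1,t+1)\big)+\tfrac\gamma2\big(1+\tfrac\rho2\big)\|G\|^2+\tfrac\rho2\big(1+\tfrac\gamma2\big)\|Y\|^2. \tag{6}$$

*Proof.* Let $A(s,t)=B(s,t)-B(t,s)$. Since $B\ge0$, we have $|A|\le S$. Terms depending on only one index cancel in the mixed difference $A(s,t)-A(s+1,t)-A(s,t+1)+A(s+1,t+1)$. It therefore equals
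$$\langle p_t-p_{t+1},q_s-q_{s+1}\rangle-\langle p_s-p_{s+1},q_t-q_{t+1}\rangle.$$
Substitute $p_u-p_{u+1}=(1+\rho)g_u-g_{u+1}$ and $q_u-q_{u+1}=(1+\gamma)g_u+g_{u+1}$. The result is $(2+\gamma+\rho)(K(s+1,t)-K(s,t+1))$, which proves (5).

Next let $X=\theta_s-\theta_t$ and $X^+=\theta_{s+1}-\theta_{t+1}$. Then $G=X-X^+$ and $Y=X+X^+$, so $\langle G,Y\rangle=\|X\|^2-\|X^+\|^2$. Also,
$$p_s-p_t=(1+\tfrac\rho2)G+\tfrac\rho2Y,\qquad q_s-q_t=\tfrac\gamma2G+(1+\tfrac\gamma2)Y.$$
Taking the inner product gives (6). ∎

**Lemma 3** (Small drift). *Let $\gamma\ge0$, $\|D_T\|_2\le1$ and $1\le m\le T-2$. Then*
$$\sum_{u=m}^{T-2}\|b_u\|^2\le8T/m+4\rho T+4\gamma\mathcal E.$$

*Proof.* Let $y=\theta_{u+1}+b_u/4$, so that $y-\theta_u=-g_u+b_u/4=-\frac34g_u+\frac14g_{u+1}$. The two sides of (1) give
$$F(y)\le F(\theta_u)-\tfrac14\langle g_u,b_u\rangle+\tfrac1{16}\|b_u\|^2+\tfrac\gamma2\big(\tfrac34a_u+\tfrac14a_{u+1}\big),$$
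$$F(y)\ge F(\theta_{u+1})+\tfrac14\langle g_{u+1},b_u\rangle-\tfrac1{16}\|b_u\|^2.$$
Combine these and sum over $s\le u\le T-2$. For every $s<m$,
$$\tfrac18\sum_{u=m}^{T-2}\|b_u\|^2\le F(\theta_s)-F(\theta_{T-1})+\tfrac\gamma2\mathcal E.$$
By (1) and (4),
$$F(\theta_s)-F(\theta_{T-1})\le\langle g_s,\theta_s-\theta_{T-1}\rangle+\tfrac\rho2T=\tfrac12\big(\Delta(s,T-1)-\Delta(s+1,T-1)+a_s\big)+\tfrac\rho2T.$$
The average of the right side over $0\le s<m$ is at most $(T+m)/(2m)+\rho T/2$, again by (4). ∎

For the rest of this subsection, let $\gamma\ge0$ and
$$\bar\rho=\rho+1/T,\qquad\bar\gamma=\gamma+1/T,\qquad E=\mathcal E/T,\qquad m=\lfloor T/160\rfloor.$$
Let $J_i$ be the set of integers in $[im,\,T-1-im]$. If $T\ge160$, then $m\ge T/320$.

**Lemma 4** (Slow rotation). *Let $T\ge160$, $\|D_T\|_2\le1$ and $1\le r\le m/2$. Then*
$$V_r:=\sum_{t\in J_4}\|g_{t-r}-g_{t+r}\|^2\le CT\big(r\bar\gamma E+r^3\bar\rho(\bar\rho+\bar\gamma E)\big).$$

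*Proof.* By Lemma 3, $W:=\sum_{u=m}^{T-2}\|b_u\|^2\le CT(\bar\rho+\bar\gamma E)$.

Fix a lag $0\le\ell\le m$, and let $G_s,Y_s$ be the vectors of Lemma 2 for the pair $(s,s+\ell)$. Summing over $m\le s\le T-1-2m$ and using Cauchy–Schwarz,
$$\sum_s\|G_s\|^2\le4\mathcal E,\qquad\sum_s\|Y_s\|^2\le\ell^2W,\qquad\sum_s\Delta(s,s+\ell)\le2\mathcal E+\tfrac12\ell^2W. \tag{7}$$
For $m\le n<2m$, sum (6) over $n\le s\le T-1-2m$. Since $S\ge0$ and $1\le\kappa\le5/2$,
$$Z_\ell:=\sum_{s\in J_2}S(s,s+\ell)\le\tfrac52\Delta(n,n+\ell)+3\gamma\mathcal E+\tfrac34\rho\ell^2W.$$
Averaging over $n$ and using the last bound in (7) gives
$$Z_\ell\le C(\bar\gamma\mathcal E+\bar\rho\ell^2W). \tag{8}$$

Let $\omega_t=\max\{0,1-\mathrm{dist}(t,J_4)/m\}$. This weight equals 1 on $J_4$, vanishes outside $J_3$, and is $1/m$-Lipschitz. We sum the identity
$$\|g_{t-r}-g_{t+r}\|^2=(a_{t-r}+a_{t+r}-2a_t)+2\big(K(t,t)-K(t-r,t+r)\big)$$
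against $\omega_t$. The first term contributes $\sum_ua_u(\omega_{u+r}+\omega_{u-r}-2\omega_u)\le2r\mathcal E/m$. For the second, write
$$K(t,t)-K(t-r,t+r)=\sum_{j=0}^{r-1}\big(K(t-j,t+j)-K(t-j-1,t+j+1)\big).$$
By (5), each summand is bounded by four values of $S$, with first index in $J_2$ and lag at most $2r$. The second term thus contributes at most $Cr\max_{\ell\le2r}Z_\ell$. Now apply (8) and the bound on $W$. ∎

**Proof of the upper bound.** Let $\varepsilon>0$ be a small absolute constant, fixed below. Suppose that $R_T>\Phi_T/\varepsilon$ for some $T$, and take the least such $T$. Choose a trajectory with $\|D_T\|_2=1$ and $\mathcal E>\Phi_T/\varepsilon$. Then $T\ge\mathcal E>1/\varepsilon$ and $E\le1$.

We have $\Phi_T/T=\gamma+\rho^{2/3}+\bar\rho^{2/5}\bar\gamma^{1/5}$, and the last term is at least $T^{-3/5}$. Hence each of $\bar\gamma$, $\bar\rho^{2/3}$ and $\bar\rho^{2/5}\bar\gamma^{1/5}$ is at most $\varepsilon E$. Consequently,
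$$\bar\gamma\le\varepsilon E,\qquad\bar\rho^2\le(\varepsilon E)^3,\qquad\bar\rho^2\bar\gamma\le(\varepsilon E)^5,\qquad\bar\rho\bar\gamma\le(\varepsilon E)^3. \tag{9}$$
The last bound is the geometric mean of the first and third.

The ratio $\Phi_T/T^{2/5}$ is nondecreasing in $T$, and $5m\le T/32$. So $\Phi_{5m}\le\Phi_T/4$. By minimality of $T$, the first $5m$ rows and the last $5m$ rows each contribute at most $\mathcal E/4$. Therefore
$$\sum_{t\in J_5}a_t\ge\mathcal E/2. \tag{10}$$

Let $P=\lceil8/E\rceil$. Then $P\le9/E\le9\varepsilon T\le m/2$ for small $\varepsilon$. By (4), the average of $g_t,g_{t+2},\dots,g_{t+2P-2}$ has squared norm at most $1/P$. For $t\in J_5$, this gives
$$a_t\le\frac2P+\frac2P\sum_{j=0}^{P-1}\|g_t-g_{t+2j}\|^2. \tag{11}$$
Fix an integer $1\le r\le P$. Split the passage from $t$ to $t+2j$ into at most $2P/r$ even jumps of length at most $2r$. Their midpoints lie in $J_4$, so Minkowski's inequality gives
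$$\sum_{t\in J_5}\|g_t-g_{t+2j}\|^2\le(2P/r)^2\max_{1\le r'\le r}V_{r'}.$$
Sum (11) over $J_5$. Using (10), Lemma 4, $2T/P\le\mathcal E/4$ and $P\le9/E$, we obtain
$$E^3\le C_1\Big(\frac{\bar\gamma E}{r}+r\bar\rho(\bar\rho+\bar\gamma E)\Big), \tag{12}$$
where $C_1\ge1$ is absolute and independent of $\varepsilon$.

Take $r=\lceil2C_1\bar\gamma/E^2\rceil$. By (9), $r\le P$ when $\varepsilon\le4/C_1$. The first term on the right of (12) is then at most $E^3/2$. Since $r\le1+2C_1\bar\gamma/E^2$, the bounds (9) give
$$\frac{E^3}2\le2C_1^2\Big(\bar\rho^2+\bar\rho\bar\gamma E+\frac{\bar\rho^2\bar\gamma}{E^2}+\frac{\bar\rho\bar\gamma^2}{E}\Big)\le8C_1^2\varepsilon^3E^3.$$
This is a contradiction for small $\varepsilon$. ∎

### B.2 Lower Bound in Theorem 1

We now use the notation of Algorithm 1, so $\bar\rho$ and $\bar\gamma$ are defined with $\delta=1/N$. Any $\gamma\in[-1,1]$ is allowed. Since $B(t,t)=0$, fix $s\ne t$ and put
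$$r=t-s,\qquad n=|r|,\qquad s_0=\min\{s,t\},\qquad\Psi=e^{-2\delta s_0}\min\{n,N\}.$$

**Lemma 5** (Slow block). *The slow block has squared spectral norm at most $100N$ and squared Frobenius norm at least $\bar\rho N^2/16$. For a suitable choice of $(h_t)$, its slack satisfies*
$$B_{\rm slow}(s,t)\ge\tfrac1{128}N\Psi\,\bar\rho\min\{1,\bar\rho n\}.$$

*Proof.* Every row sum and column sum is at most $\bar\rho\sqrt N(1+8/\bar\rho)\le10\sqrt N$. This bounds the spectral norm.

Fix a coordinate and omit its superscript. The points $\theta_t$ are strictly decreasing. Let $\varphi$ be the piecewise linear function with $\varphi(\theta_t)=g_t$. Its slopes are $1-g_{t+1}/g_t=1-e^y$ with $y=-\delta\pm\bar\rho/4$. They are at most $\delta+\bar\rho/4\le1/2$. Also $y\le y_0:=(\rho-3\delta)/4$, and $|y_0|\le\min\{1/4,3\bar\rho/4\}$. Hence
$$\rho+1-e^y\ge\rho-y_0-y_0^2\ge\tfrac34\bar\rho-\tfrac3{16}\bar\rho\ge\bar\rho/2.$$
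So $p(x)=\varphi(x)+\rho x$ has slope at least $\bar\rho/2$, and $q(x)=(2+\gamma)x-\varphi(x)$ has slope at least $1/2$. With $h_t=\int_{\theta_0}^{\theta_t}p\,q'\,dx$, the slack of this coordinate is
$$\int_{\theta_s}^{\theta_t}\big(p(x)-p(\theta_s)\big)q'(x)\,dx\ge\tfrac{\bar\rho}8(\theta_t-\theta_s)^2.$$
Summing over the slow coordinates gives $B_{\rm slow}\ge\frac{\bar\rho}8\|\theta_s-\theta_t\|^2$, where vectors now refer to the whole slow block.

All inner products $\langle g_u,g_v\rangle$ are positive. Since $T\ge N\ge1/\bar\rho$, at least $1/\bar\rho$ coordinates $i$ satisfy $|i-u|\le1/\bar\rho$. These coordinates show that
$$\langle g_u,g_v\rangle\ge e^{-3/4}\bar\rho Ne^{-\delta(u+v)}\quad\text{if }|u-v|\le1/\bar\rho.$$
Summing over $u=v<N$ gives the Frobenius bound, because $e^{11/4}<16$.

Finally, let $\ell=\min\{n,N\}$. Expand $\|\theta_s-\theta_t\|^2$ and keep the pairs $u,v\in[s_0,s_0+\ell)$ with $|u-v|\le1/\bar\rho$. There are at least $\ell\min\{\ell,1/\bar\rho\}$ of them. Since $\bar\rho N\ge1$, this gives $\|\theta_s-\theta_t\|^2\ge\frac1{16}N\Psi\min\{1,\bar\rho n\}$. ∎

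**Lemma 6** (Fast block). *The fast block has squared spectral norm at most $2N$ and squared Frobenius norm at least $e^{-2}kN$. For a suitable choice of $(h_t)$:*

*(a) If $\gamma\ge-\delta/6$, then $B_{\rm fast}(s,t)\ge-2N\Psi\alpha^3\min\{1,\nu n\}$, where $\nu=\min\{1,\alpha+96\alpha^2/\bar\gamma\}$.*

*(b) If $\gamma=-\beta<0$, then $B_{\rm fast}(s,t)\ge-N\Psi(2\alpha^3+\alpha\beta)$.*

*Proof.* The $\alpha_j$ are distinct Fourier frequencies of period $N$. By Parseval's identity, the rows with $lN\le t<(l+1)N$ form a matrix of squared norm at most $Ne^{-2l}$. Summing over $l\ge0$ gives the spectral bound. The first $N$ rows give the Frobenius bound.

Fix $j$ and write $z=z_j$. In this plane $\langle p_s,q_t\rangle=\mathrm{Re}\big((u+\mathrm iv)\bar z^sz^t\big)$, where $u+\mathrm iv=(1+\rho-\bar z)(1+\gamma+z)/|1-z|^2$. Explicitly,
$$u=\frac{1-|z|^2+\rho(1+\mathrm{Re}\,z)+\gamma(1+\rho-\mathrm{Re}\,z)}{|1-z|^2},\qquad v=\frac{(2+\gamma+\rho)\,\mathrm{Im}\,z}{|1-z|^2}.$$
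Here $-1\le\mathrm{Re}\,z\le0$, $1\le|1-z|^2\le4$ and $1-|z|^2\ge\delta$. Hence $|v|\le4\alpha$. Moreover, $u\ge\bar\gamma/8$ in case (a), and $u\ge-3\beta$ in case (b).

Choose $h_t=\frac12(u+v\alpha_jN)|z|^{2t}$. Substitution in (3) gives the slack
$$B_j=e^{-\delta(s+t)}\Big[u\big(\cosh\delta r-(-1)^r\cos\alpha_jr\big)+v\big((-1)^r\sin\alpha_jr-\alpha_jN\sinh\delta r\big)\Big]. \tag{13}$$
The term containing $u$ equals $\frac u2|z^s-z^t|^2$. Since $|\sin\alpha_jr|\le\alpha n\le\alpha N\sinh\delta n$, the term containing $v$ has absolute value at most
$$8\alpha^2e^{-\delta(s+t)}N\sinh\delta n=4\alpha^2e^{-2\delta s_0}N(1-e^{-2\delta n})\le8\alpha^2\Psi. \tag{14}$$

In case (b), $|z^s-z^t|^2\le4\Psi$, so $B_j\ge-(6\beta+8\alpha^2)\Psi$. Summing over the $k\le\alpha N/6$ planes proves (b).

For (a), it suffices to show that $B_j\ge-8\alpha^2\Psi\min\{1,\nu n\}$. If $\nu n\ge1$, this follows from (14) and $u\ge0$. Otherwise $\nu<1$, and so $\delta n\le\alpha n<1$ and $96\alpha^2n<\bar\gamma$.

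- If $n$ is odd, the coefficient of $u$ in the bracket of (13) is at least 1, and $N\sinh\delta n\le3n/2$. The bracket is at least $\bar\gamma/8-12\alpha^2n\ge0$.
- If $n$ is even, use $0\le x-\sin x\le x^2$ and $0\le\sinh x-x\le x^2$ on $[0,1]$. They give $|\sin\alpha_jn-\alpha_jN\sinh\delta n|\le2\alpha^2n^2$. Thus $B_j\ge-8\alpha^2\Psi\cdot\alpha n\ge-8\alpha^2\Psi\cdot\nu n$. ∎

**Lemma 7** (Combining the blocks). *Let $5\le N\le T$. Then $R_T(\rho,\gamma)\ge cN\alpha_*$ in each of the following cases:*

1. *$\gamma\ge-\delta/6$ and $\alpha_*=\bar\rho^{2/3}$;*
2. *$\gamma\ge-\delta/6$ and $\alpha_*=\bar\rho^{2/5}\bar\gamma^{1/5}\ge\bar\gamma$;*
3. *$\gamma=-\beta<0$ and $\alpha_*=\min\{\rho^{2/3},\rho^2/\beta\}$.*

*Proof.* Take $k=\lfloor N\alpha_*/(400\pi)\rfloor$, so that $\alpha\le\alpha_*/200\le1$. If $k=0$, the claim follows from $R_T\ge1$. Otherwise, Lemmas 5 and 6 show that the output of Algorithm 1 has stable rank at least $e^{-2}k/102$. It remains to check that $B_{\rm slow}+B_{\rm fast}\ge0$.

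In the first two cases, it suffices that
$$256\alpha^3\le\bar\rho\qquad\text{and}\qquad256\alpha^3\nu\le\bar\rho^2.$$
In case 1, both follow from $\alpha^3\le\bar\rho^2/200^3$, $\bar\rho\le2$ and $\nu\le1$. In case 2, $\alpha_*^5=\bar\rho^2\bar\gamma$, and hence $\alpha_*^4\le\bar\rho^2$. Therefore $\alpha^3\le\alpha^2\le\bar\rho/200^2$, and
$$\alpha^3\nu\le\alpha^4+96\alpha^5/\bar\gamma\le2\bar\rho^2/200^4.$$
In case 3, $B_{\rm slow}\ge N\Psi\rho^2/128$, while $2\alpha^3+\alpha\beta\le\rho^2/128$. Lemma 1 completes the proof. ∎

**Lemma 8** (Moving window). *For $0<\gamma\le1$, we have $R_T(0,\gamma)\ge\gamma T/4$.*

*Proof.* Let $\ell=\lceil1/\gamma\rceil$ and let $\mathbf e_i$ be orthonormal vectors. Set $\theta_t=\sum_{j=0}^{\ell-1}\mathbf e_{t+2j}$ and $g_t=\theta_t-\theta_{t+1}$. Then $\langle\theta_s,\theta_t\rangle=\chi(r)$, where $\chi(r)=\max\{\ell-|r|/2,0\}$ for even $r$ and $\chi(r)=0$ for odd $r$. With $\rho=0$,
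$$\langle p_s,q_t\rangle=\gamma\chi(r)+\chi(r+1)-(1+\gamma)\chi(r-1).$$
This equals $\gamma\ell$ at $r=0$. It is at most $\gamma\ell$ for even $r$, and at most $1\le\gamma\ell$ for odd $r$. So (3) holds with $h_t=0$.

The nonzero entries of $D_T$ are $\pm1$. Each row has $2\ell$ of them, and each column has at most $2\ell$. Thus $\mathrm{sr}(D_T)\ge2\ell T/(2\ell)^2\ge\gamma T/4$. ∎

**Proof of the lower bound.** For $T<5$, use $R_T\ge1$. Otherwise take $N=T$. Since $R_T$ is nondecreasing in $\rho$, Lemma 8 gives $R_T\ge c(1+\gamma T)=cT\bar\gamma$. Case 1 of Lemma 7 gives $R_T\ge cT\rho^{2/3}$. The remaining term of $\Phi_T$ is $T\bar\rho^{2/5}\bar\gamma^{1/5}$. It is either at most $T\bar\gamma$ or covered by case 2. This proves Theorem 1. ∎

### B.3 Proof of Theorem 2

Write $\Phi_\tau=\Phi_\tau(\rho,0)$.

**Upper bound.** An objective satisfying Assumption 1 with $\gamma=-\beta$ also satisfies it with $\gamma=0$. If $\tau=T$, apply Theorem 1. Otherwise $1/\beta\le\tau<T$. Normalize $\|D_T\|_2=1$.

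Suppose first that $\beta\le\rho^{4/3}$. Then $1/\tau\le\rho^{4/3}\le\rho$, so $\Phi_\tau\le3\tau\rho^{2/3}$. Splitting the rows into blocks of length at most $\tau$ gives $\mathcal E\le CT\rho^{2/3}$. This is the required bound, since $\rho^{2/3}\le\rho^2/\beta$.

Now suppose that $\beta>\rho^{4/3}$, so that the minimum in the theorem is $\rho^2/\beta$. By Theorem 1, the first $\tau+1$ rows contribute at most $C\Phi_\tau$. Hence some integer $n\in[\tau/2,\tau]$ has $a_n\le C\Phi_\tau/\tau$.

For each $m=2^in\le T-2$, apply Lemma 3 with $\gamma=0$ to the first $\min\{2m+1,T\}$ rows. It bounds the sum of $\|b_u\|^2$ over $m\le u\le\min\{2m-1,T-2\}$ by $24+12\rho m$. Summing over $i\ge0$,
$$W:=\sum_{u=n}^{T-2}\|b_u\|^2\le C\big(\log(4T/\tau)+\rho T\big).$$
Next use (6) with $t=s+1$ and $\gamma=-\beta$. Here $\Delta(s,s+1)=a_s$ and $1/2\le\kappa\le3/2$. Since $S\ge0$, summation gives
$$\beta\sum_{s=n}^{T-2}\|g_s-g_{s+1}\|^2\le3a_n+\rho W.$$
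By the parallelogram law and $\beta\tau\ge1$,
$$\mathcal E\le C\Phi_\tau+C(1+\rho/\beta)\big(\log(4T/\tau)+\rho T\big).$$
Finally, $(\rho/\beta)\log(4T/\tau)\le4\rho T/(\beta\tau)\le4\rho T$, which gives the claim.

**Lower bound.** We may assume $T\ge5$. It suffices to obtain each term separately.

*The terms linear in $T$.* Take $N=T$. By Lemma 5, the slow block alone is realizable and has stable rank at least $\rho T/1600$. Case 3 of Lemma 7 gives $cT\min\{\rho^{2/3},\rho^2/\beta\}$.

*The term $\Phi_\tau$.* If $\tau<60$, then $\Phi_\tau\le C$. Otherwise take $N=\lfloor\tau/12\rfloor\ge5$. Since $\tau\le2/\beta$, we have $\beta\le1/(6N)$. Also $\bar\gamma=\delta\le\bar\rho^{2/5}\bar\gamma^{1/5}$. Cases 1 and 2 of Lemma 7 give $R_T\ge c\Phi_N(\rho,0)$, and $\Phi_N(\rho,0)\asymp\Phi_\tau$.

*The logarithm.* Let $\lambda_i\in(0,1)$ and $w_i>0$ be the nodes and weights of the $T$-point Gauss quadrature rule on $[0,1]$. The vectors $g_t=(\sqrt{w_i}\lambda_i^t)_i$ form a gradient trajectory of the quadratic with Hessian $\mathrm{diag}(1-\lambda_i)$, which satisfies Assumption 1. Their Gram matrix is the Hilbert matrix $1/(s+t+1)$. Its trace is at least $\frac12\log(2T)$, and its norm is at most $\pi$ by Hilbert's inequality. Hence $R_T\ge\log(2T)/(2\pi)$. ∎
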